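\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{thrm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}

\newcommand{\rv}[1]{\mathsf{#1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\idle}{s_{\circ}}

\begin{document}

\title{Source Coding with One Sample of Side Information Look-Ahead Has No Finite-Letter Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study memoryless finite alphabet sources whose side information reaches the decoder with a fixed lag. Single-letter rate-distortion formulas are known for every nonnegative lag and for unlimited look-ahead. We show that for a look-ahead of one sample there are alphabets on which the Hamming rate-distortion function has no finite-letter formula with bounded auxiliary alphabets. Moreover, for one fixed side information channel, it is undecidable whether the near-lossless rate of a given source equals an explicit value. Both results come from a family of sources indexed by polynomials, for which a lower bound on the rate is achievable exactly when the polynomial is nonnegative at all nonnegative integer points.
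\end{abstract}

\section{Introduction}

A decoder that acts in real time can use only the side information that has already arrived. Martinian and Wornell \cite{MW} modeled this by a version of the Wyner--Ziv problem \cite{WZ} in which sample $t$ is reconstructed from the message and the side information up to time $t-\Delta$. They posed the problem for any memoryless pair and any lag $\Delta$, and then treated perfect side information with unit lag. We return to their general problem. Our main result is that it has no solution of the usual kind, because the case $\Delta=-1$ has none.

A small game shows what a negative lag changes. Bob knows the outcomes of many spins of a wheel with five positions. Alice gets a blurred look at each spin, which narrows it down to two neighboring positions, and she must name the outcome. Bob may hand her a note in advance. If Alice answers at once, the note needs about $1.32$ bits per spin. If she may first see the next blurred spin, about $1.16$ bits suffice, although the spins are independent. The note arranges for each observation to settle a doubt left by the previous one. Such doubts can be passed along indefinitely, so a good code can have memory that the source lacks. We design sources for which this memory is forced to carry out a computation.

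Much of the fixed lag problem is understood. For $\Delta\geq 1$, side information does not lower the rate of a memoryless source \cite{MW,WE}, though it can help for sources with memory \cite{VP,SP}. For $\Delta=-\infty$ the answer is the Wyner--Ziv formula. Weissman and El Gamal \cite{WE}, whose work is the closest to ours, found a single-letter formula for $\Delta=0$. For finite negative lags they gave an infinite-letter expression that can be evaluated to any accuracy. They also showed that the near-lossless rate depends on the side information channel only through its pattern of zeros. This left open whether a finite look-ahead admits a finite-letter formula.

We answer this in the negative for $\Delta=-1$. Given $r$ and $J$, we construct a side information channel and an integer $K$. To each real polynomial $Q$ in $r$ variables, with degree at most $J$ in each and small enough coefficients, we attach a source $\rv x$. Its near-lossless rate $R_*$ satisfies
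\[
R_*\geq H(\rv x)-\log K,\quad\text{with equality if and only if } Q\geq 0 \text{ on } \{0,1,2,\ldots\}^r .
\]
Quadratics in one variable already exclude every finite-letter formula with bounded auxiliary alphabets. This remains so if the formula is required only for strictly positive distributions and positive distortion. General polynomials give undecidability.

The earlier impossibility results known to us use either a channel with memory \cite{EP,Ag,BSP} or a network with many terminals \cite{Li1}. Here there is one encoder, one decoder and an i.i.d.\ source. The question of what should count as a single-letter formula is discussed in \cite{Ko,Li2}. Our construction draws on several older ideas: confusability graphs \cite{Sh,Wit}, the pairing of a graph with its complement \cite{Lo79}, zero-error lists \cite{El}, the evaluation of polynomials by probabilistic and weighted automata \cite{Paz,SS}, and Furstenberg's chains of conditional measures \cite{Fu}. The main new step is a converse showing that codes which approach the bound must imitate a prescribed finite state machine.

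Section~\ref{sec:problem} states the problem. Section~\ref{sec:pentagon} solves the game above, and Section~\ref{sec:domino} introduces our building block through a second example. Section~\ref{sec:general} gives the general construction and its analysis. Section~\ref{sec:conclusion} discusses what remains open, and the appendix contains a compactness argument used in the converse.

\section{Problem Description}
\label{sec:problem}

Random letters are set in sans serif type, $x_i^j$ stands for $(x_i,\ldots,x_j)$, logarithms are to base two, and $\N=\{0,1,2,\ldots\}$.

The pairs $(\rv x_t,\rv w_t)$ are i.i.d.\ on a finite set $\X\times\W$ with distribution $p(x)p(w|x)$. An encoder maps $\rv x_1^n$ to a message $\rv m$ in a finite set $\mathcal M$. With lag $\Delta$, the decoder computes $\hat{\rv x}_t$ from $\rv m$ and $\rv w_1^{\min(n,t-\Delta)}$. The rate-distortion function is the infimum of $\frac1n\log|\mathcal M|$ over all $n$ and all codes with expected average distortion at most $D$. Unless stated otherwise we take $\Delta=-1$ and Hamming distortion, and write $R(D)$ for this function. The \emph{near-lossless rate} is
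\[
R_*=\lim_{D\downarrow 0}R(D).
\]

Fix the alphabets, so that the rate-distortion function depends on finitely many real variables. We say that it has a \emph{finite-letter formula} if its graph can be described by a finite expression built from real variables and constants, $+$, $\times$, $\exp$, $=$, $<$, logical connectives, and quantifiers over the reals. The expression may depend on the alphabets.

This definition is generous. It covers any finite nesting of infima and suprema of entropies and mutual informations, involving a fixed number of source letters and of auxiliary variables with bounded alphabets. Markov conditions, distortion constraints, closures and convex envelopes are all allowed. In particular it covers the formulas of Shannon and of Wyner and Ziv, and the formula of \cite{WE} for $\Delta=0$,
\begin{equation}
\label{eq:causal}
\min\{I(\rv x;\rv u):\ \rv u\leftrightarrow\rv x\leftrightarrow\rv w,\ \ E[d(\rv x,\hat x(\rv u,\rv w))]\leq D\}.
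\end{equation}
We use one fact about such expressions, Wilkie's theorem \cite{Wilkie}: every subset of the real line that one of them describes is a finite union of points and intervals.

Two source letters are \emph{distinguishable}, written $x\perp x'$, if no $w$ has $p(w|x)p(w|x')>0$. Two distinct letters that are not distinguishable are \emph{confusable}. For sets, $B\perp B'$ means that $x\perp x'$ for all $x\in B$ and $x'\in B'$; such sets are disjoint. A \emph{clique} is a set containing no distinguishable pair. Any pattern of confusable pairs comes from a channel with rational entries: let $\W$ consist of the singletons and the confusable pairs, and let $\rv w$ be uniform among those that contain $\rv x$. We therefore specify channels by saying which letters are distinguishable.

\section{Example: Pentagon Source \& Hamming Distortion}
\label{sec:pentagon}

In the game of the introduction, $\rv x$ is uniform on the integers modulo $5$, and $\rv w$ is equally likely to be $\rv x$ or $\rv x+1$. No three letters are pairwise distinguishable. At zero distortion the variable $\rv u$ in \eqref{eq:causal} must therefore leave at most two candidates for $\rv x$. A random distinguishable pair containing $\rv x$ does this, so the rate for $\Delta=0$ is $\log(5/2)$.

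For $\Delta=-1$ we can use Shannon's pentagon code \cite{Sh,Wit}. The encoder splits the source into pairs and sends $x_2-2x_1$ modulo $5$. After seeing $w_1$, the decoder has two neighboring candidates for $x_1$. They predict values of $x_2$ that differ by $2$, and only one of these is consistent with $w_2$. Both letters are recovered on time at rate $\frac12\log 5$.

\section{Example: A Chain of Locks \& Keys}
\label{sec:domino}

The pentagon code starts afresh after every pair. To obtain lasting memory, we let each letter settle one doubt and raise another.

Let $\Gamma$ and $G$ be graphs, called the \emph{key} and the \emph{lock}. The \emph{domino} $\Dom(\Gamma,G)$ has as its letters the pairs $(u,v)$ of a vertex of $\Gamma$ and a vertex of $G$. We declare $(u,v)\perp(u',v')$ exactly when
\begin{itemize}
\item $u$ and $u'$ are adjacent in $\Gamma$, or
\item $u=u'$, and $v,v'$ are distinct and nonadjacent in $G$.
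\end{itemize}
The letters with key coordinate $u$ form the \emph{fiber} $F_u$, and two fibers are \emph{adjacent} if their key coordinates are. Within a fiber, the confusable pairs are the edges of $G$. Adjacent fibers are completely distinguishable, and any other two fibers are completely confusable.

Let $\Gamma$ and $G$ both be the cycle on the integers modulo $7$, and let the source be uniform on the $49$ letters. At most $2\cdot3$ letters are pairwise distinguishable, so for $\Delta=0$ the side information saves at most $\log 6$ bits per sample. For $\Delta=-1$, let the encoder send $u_1$, $v_n$ and all the differences $u_{t+1}-v_t$. Suppose the decoder knows $u_t$. If two values of $v_t$ are consistent with $w_t$, they are adjacent. They then predict adjacent values of $u_{t+1}$, so $w_{t+1}$ rules one of them out. The decoder learns $v_t$ and $u_{t+1}$ and continues. The saving is now $\log 7$ bits per sample.

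The decoding step needs only a \emph{homomorphism}, that is, a map sending edges to edges, from the lock of one letter to the key of the next. With several locks, each fitting only its own key, a sequence of dominoes traces a path through a finite state machine.

\section{Finite Alphabet Sources \& Arbitrary Polynomials}
\label{sec:general}

The general construction has two components, a machine and a family of locks. We describe these and assemble them into a source. We then give a code, and finally show that the rate of this code can be reached only by running the machine.

\subsection{Subsystems}

\subsubsection{Machine Subsystem}

A \emph{machine} has a finite set of states, a finite set $\A$ of inputs, and a set of \emph{transitions} $(s,a,c,s')$. A transition permits the machine, in state $s$ with input $a$, to output $c\in\{0,1\}$ and enter state $s'$. There is an initial state $\idle$ and a reset input $\#$, whose transitions are exactly $(s,\#,0,\idle)$ for all $s$. A \emph{target} is a conditional distribution $q(c|a)$ that is positive exactly on the pairs $(a,c)$ occurring in transitions.

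The machine \emph{realizes} $q$ if there is a random process $(\rv a_t,\rv c_t,\rv s_t)_{t\geq1}$, with $\rv s_0=\idle$, such that
\begin{enumerate}
\item[(M1)] each $(\rv s_{t-1},\rv a_t,\rv c_t,\rv s_t)$ is almost surely a transition;
\item[(M2)] $\rv a_t$ is uniform on $\A$ and independent of $(\rv a_1^{t-1},\rv c_1^{t-1},\rv s_1^{t-1})$;
\item[(M3)] the pairs $(\rv a_t,\rv c_t)$ are i.i.d.\ with distribution $q(c|a)/|\A|$.
\end{enumerate}
Thus the machine, choosing its transitions without knowing future inputs, must look from outside like the memoryless channel $q$.

Fix $r,J\geq1$. Every real polynomial in $k=(k_1,\ldots,k_r)$ of degree at most $J$ in each variable can be written as
\begin{equation}
\label{eq:Q}
Q_\beta(k)=\sum_{j\in\{0,\ldots,J\}^r}\beta_j\prod_{i=1}^r\binom{k_i}{j_i}.
\end{equation}
After positive scaling we may assume $|\beta_j|<1/2$. Put $\J=\{0,\ldots,J+1\}^r$, and set $\beta_j=0$ for the indices in $\J$ that do not appear in \eqref{eq:Q}.

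The \emph{polynomial machine} has the state $\idle$ and the states $(z,j,b)$, where $z\in\{0,1\}^{\J}$ is a table, $j\in\J$ is a vector of counters, and $b\in\{0,1\}$ is a coin. Besides $\#$ it has two kinds of inputs.

The \emph{counting inputs} $1,\ldots,r$ have output $0$. Input $i$ leaves $\idle$ unchanged. In state $(z,j,b)$ it replaces $j_i$ by $\min(j_i+b,J+1)$, keeps the table and the other counters, and allows any new coin.

The \emph{tests} are listed in Table~\ref{tab:tests}. In state $\idle$ a test allows either output. After a test, from any state, the machine enters a state $(z',0,b')$ with $z'$ and $b'$ of its choice. Note that $\beta$ affects only the target and not the transitions.

\begin{table}[ht]
\caption{The tests of the polynomial machine.\label{tab:tests}}
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Test $a$ & Output in state $(z,j,b)$ & $q(1|a)$\\
\hline
coin$(E)$, for $E\subseteq\{0,1\}^{\J}\times\J$ & $b\oplus\mathbf 1\{(z,j)\in E\}$ & $1/2$\\
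table$(j')$, for $j'\in\J$ & $z_{j'}$ & $1/2+\beta_{j'}$\\
accept & any $c\leq z_j$ & $1/2$\\
\hline
\end{tabular}
\end{center}
\end{table}

\begin{prop}
\label{prop:machine}
The polynomial machine realizes its target if and only if $Q_\beta\geq0$ on $\N^r$.
\end{prop}

\begin{proof}
Suppose the target is realized. Condition on the inputs beginning with a test followed by a given word of counting inputs, in which $i$ occurs $k_i$ times. Let $(\rv z,\rv j,\rv b)$ be the state reached. By (M2), its distribution is unchanged if we also condition on later inputs. By (M3), any test that comes next must produce its target distribution.

Comparing coin$(E)$ with coin$(\emptyset)$ gives
\[
\Pr[(\rv z,\rv j)\in E,\ \rv b=0]=\Pr[(\rv z,\rv j)\in E,\ \rv b=1]\quad\text{for every }E.
\]
So $\rv b$ is fair and independent of $(\rv z,\rv j)$. The same holds after every prefix of the word. By induction, $\rv j$ is independent of $\rv z$, and its coordinates are independent binomial$(k_i,1/2)$ variables truncated at $J+1$. The table tests give $\Pr[\rv z_j=1]=1/2+\beta_j$ for each fixed $j$. Hence
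\begin{equation}
\label{eq:accept}
\Pr[\rv z_{\rv j}=1]=\tfrac12+2^{-(k_1+\cdots+k_r)}Q_\beta(k).
\end{equation}
The accept test requires this to be at least $1/2$, so $Q_\beta(k)\geq0$.

Conversely, suppose $Q_\beta\geq0$ on $\N^r$. Draw every coin fairly. After each test, draw a fresh table of independent bits with means $1/2+\beta_j$. In state $\idle$, draw outputs from $q$. On an accept test in state $(z,j,b)$, output $1$ with probability $z_j/(2P)$, where $P\geq1/2$ is the value of \eqref{eq:accept} for the word read since the last test. Given the inputs, the current state is independent of all earlier outputs. Each output therefore has its target distribution given the earlier inputs and outputs, which is (M3).
\end{proof}

\subsubsection{Lock Subsystem}

For any machine we choose graphs $G_s$, one per state, on a common vertex set $\{1,\ldots,N\}$ with $N\geq6$ even, such that
\begin{enumerate}
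\item[(L1)] $G_s$ is connected, vertex-transitive and not bipartite, and has no cycle of length $3$ or $5$;
\item[(L2)] $\{1,2\},\{3,4\},\ldots,\{N-1,N\}$ are edges of $G_s$;
\item[(L3)] there is no homomorphism from $G_s$ to $G_{s'}$ for $s\neq s'$.
\end{enumerate}

The following is a standard way to obtain such graphs \cite{HN}. Number the states $s=1,2,\ldots$, and let $k=s(s+2)$. Take the Kneser graph whose vertices are the $k$-subsets of a $(2k+s)$-set, adjacent when disjoint. It is connected and vertex-transitive. Its chromatic number is $s+2$ \cite{Lo78}, and its shortest odd cycle has length $2\lceil k/s\rceil+1=2s+5$ \cite{PT}. A homomorphism from graph $s$ to graph $s'$ forces $s\leq s'$ by the chromatic numbers and $s'\leq s$ by the odd cycles.

Now replace each vertex by equally many nonadjacent copies, joining copies of adjacent vertices, so that all the graphs have the same even order $N$. Each new graph has homomorphisms to and from the old one, and (L1) and (L3) hold. A connected vertex-transitive graph of even order has a perfect matching \cite[Section 3.5]{GR}, so a relabeling gives (L2).

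\subsubsection{The Source}

Let $\Gamma_\#$ be the Cartesian product of all the $G_s$. Its vertices are tuples, adjacent when they differ in exactly one coordinate and are adjacent there. Define
\[
\X_{\#,0}=\Dom(\Gamma_\#,G_{\idle}),\qquad
\X_{a,c}=\prod_{\text{transitions }(s,a,c,s')}\Dom(G_s,G_{s'}),
\]
where the second definition applies to each $a\neq\#$ and $c$ with $q(c|a)>0$. Two tuples in this $\X_{a,c}$ are distinguishable exactly when they differ in one domino only and are distinguishable there.

The alphabet $\X$ is the disjoint union of all these sets, and $\X_a=\bigcup_c\X_{a,c}$. Letters with different inputs are distinguishable. Letters with the same input and different outputs are confusable. This fixes the channel, which does not depend on the nonzero values of $q$. The source distribution and the constant $K$ are
\begin{equation}
\label{eq:source}
p(x)=\frac{q(c|a)}{|\A|\,|\X_{a,c}|}\quad(x\in\X_{a,c}),\qquad K=|\A|\,N.
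\end{equation}

For $a\neq\#$, a \emph{line} is obtained by fixing all the dominoes of $\X_{a,c}$ but one. It belongs to one transition and is a copy of that transition's domino, so it has a key, a lock and fibers. We regard $\X_\#$ as a single line. Two lines share at most one letter. A letter distinguishable from two letters of a line lies on that line, since it differs from each of them in one domino only. Every letter of $\X_{a,c}$ lies on a line for every transition with input $a$ and output $c$. This is what lets a code keep the state of the machine hidden.

\subsection{Encoder and Decoder}

\begin{thrm}
\label{thm:ach}
If a machine realizes $q$, then the source \eqref{eq:source} has $R_*\leq H(\rv x)-\log K$.
\end{thrm}

\begin{proof}
We grow a random tree of depth $n$ whose nodes carry source letters. Each node above depth $n$ has $K$ children. They form $|\A|$ \emph{groups}, one fiber in each $\X_a$. Each group carries a history of the machine, and its lock is $G_s$ for the last state $s$ of that history. The root counts as a group with one member, lock coordinate $1$, and state $\idle$.

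For each group with last state $s$, and each input $a$, do the following independently.
\begin{enumerate}
\item Draw $(c,s')$ as the realizing process would, given the group's history and the input $a$.
\item Choose a uniformly random line of the transition $(s,a,c,s')$. Its fibers are indexed by the vertices of $G_s$. If $a=\#$, instead fix uniformly at random all coordinates of $\Gamma_\#$ other than coordinate $s$. This also gives fibers indexed by the vertices of $G_s$.
\item Choose a uniformly random automorphism $\gamma$ of $G_s$. The member of the group with lock coordinate $v$ receives the fiber indexed by $\gamma(v)$ as a group of children. Its history is the old one extended by $(a,c,s')$.
\end{enumerate}

Walk down this random tree, choosing a uniform child at each step. By (M2), the history along the walk is distributed as the realizing process. Given the past and the new $(a,c,s')$, the new letter is uniform on $\X_{a,c}$. Indeed, its lock coordinate is uniform by the choice of child, $\gamma(v)$ is uniform by vertex-transitivity, and the remaining coordinates are uniform by step 2. Step 1 looks only at the history, so by (M3) the letters along the walk are i.i.d.\ with distribution $p$. The tree has $K^n$ paths, all spelling different sequences. Therefore
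\begin{equation}
\label{eq:cover}
\Pr[x_1^n\text{ is a path of the tree}]=K^np(x_1^n).
\end{equation}

The codebook consists of $\lceil2^{nR}\rceil$ independent trees, and the encoder names one that contains the source sequence. By \eqref{eq:cover}, it fails on $x_1^n$ with probability at most $\exp(-2^{nR}K^np(x_1^n))$. If $R>H(\rv x)-\log K$, this tends to zero uniformly over typical sequences. So there are codebooks whose failure probability tends to zero.

Suppose the encoder succeeds and the decoder knows $x_1^{t-1}$. The sample $w_t$ reveals the input of $x_t$, and hence its group. Two members of that group that are both consistent with $w_t$ are adjacent in the lock. By step 3, their children with any one input lie in adjacent fibers. Children with different inputs are distinguishable as well. So only the true letter is consistent with $w_t$ and has a child consistent with $w_{t+1}$. The decoder recovers every letter except possibly the last, and the distortion tends to zero.
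\end{proof}

\subsection{Packing Analysis}

For the converse we need to measure how much doubt a set of candidate letters represents. A \emph{packing} of $B\subseteq\X$ is a weight function $g:B\to\{0,1,2\}$ that gives every clique total weight at most $2$. Let $\phi(B)$ be the largest total weight of a packing, with $\phi(\emptyset)=0$. The function $\phi$ is monotone and subadditive, and
\begin{equation}
\label{eq:add}
\phi(B\cup B')=\phi(B)+\phi(B')\quad\text{if }B\perp B'.
\end{equation}

Suppose a nonnegative weight function $g$ on a fiber $F$ gives every clique weight at most $m$. Summing over the edges of the lock, which is regular, gives
\begin{equation}
\label{eq:fiber}
\sum_{x\in F}g(x)\leq \frac{mN}{2},\quad\text{with equality only if } g\equiv \frac m2\text{ on }F.
\end{equation}
For the equality case, every edge must have weight $m$, and the lock is connected and has an odd cycle. Since the lock has no triangle, the all-ones function is a packing, and $\phi(F)=N$.

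A \emph{move} from $B\subseteq\X$ into $\X_a$ is a family $(B_x)_{x\in B}$ of possibly empty subsets of $\X_a$ such that $B_x\perp B_{x'}$ whenever $x$ and $x'$ are confusable. One should think of $B_x$ as the letters that a code allows after $x$.

\begin{lemma}
\label{lem:bound}
Every move satisfies $\sum_{x\in B}\phi(B_x)\leq N\phi(B)$.
\end{lemma}

\begin{proof}
Give the lock vertex $v$ the color $\lceil v/2\rceil$. Color a letter by the sum, modulo $N/2$, of the colors of its lock coordinates, as in Sabidussi's coloring of a Cartesian product \cite{Sa}. This divides $\X_a$ into $N/2$ \emph{classes}.

Two distinguishable letters in a class have the same output and differ in one domino. Their lock vertices there have the same color, so by (L2) they are equal or adjacent. Their key vertices there must therefore be adjacent. A cycle of distinguishable pairs in a class thus gives a closed walk of the same length in a Cartesian product of the graphs $G_s$. An odd closed walk in the product gives one that is no longer in some factor. By (L1), the cycle cannot have length $3$ or $5$. Hence any five letters of a class can be covered by two cliques.

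For a subset $C$ of a class, let $\alpha(C)\in\{0,1,2\}$ be the largest number of pairwise distinguishable letters in $C$. Then $\phi(C)\leq2\alpha(C)$. This is clear if $\alpha(C)\leq1$. If $\alpha(C)=2$, a packing of weight at least $5$ would have weight at least $5$ on some five or fewer letters, which two cliques cannot carry.

For each class $T$, the function $g_T(x)=\alpha(B_x\cap T)$ is a packing of $B$. Indeed, the sets $B_x$ indexed by a clique are pairwise distinguishable, and $\alpha(T)\leq2$. Consequently
\begin{equation}
\label{eq:chain}
\sum_{x\in B}\phi(B_x)\leq\sum_{x\in B}\sum_T2g_T(x)\leq\frac N2\cdot2\phi(B).
\end{equation}
\end{proof}

Call a move \emph{tight} if equality holds in Lemma~\ref{lem:bound}. Taking $B$ to be one letter shows that $\phi(\X_a)\leq2N$, and two adjacent fibers show that $\phi(\X_a)=2N$. By \eqref{eq:add}, in every move
\begin{equation}
\label{eq:clique}
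\sum_{x\in C}\phi(B_x)\leq2N\quad\text{for each clique }C\subseteq B.
\end{equation}

Call a set $B\subseteq\X_a$ \emph{locked} if some line in $\X_a$ has adjacent fibers $F,F'$ with $F\subseteq B$ and $B\perp F'$. Such a set lies on that line, within the fibers adjacent to $F'$. Keys have no triangles, so these fibers are completely confusable with one another. The \emph{state} of $B$ is the $s$ for which the lock of the line is $G_s$.

\begin{lemma}
\label{lem:split}
(a) A packing of weight $2N$ supported on a line is the indicator function of two adjacent fibers.

(b) Let $B_1,\ldots,B_k$, with $k\geq2$, be nonempty pairwise distinguishable subsets of $\X_a$ with $\sum_i\phi(B_i)=2N$. Suppose that $a=\#$, or $k\geq3$, or each $B_i$ has at least three letters. Then $k=2$, and $B_1,B_2$ are locked sets on the same line.
\end{lemma}

\begin{proof}
(a) Let $m_u\in\{0,1,2\}$ be the largest weight of a clique in $F_u$. The $m_u$ sum to at most $2$ over any independent set of the key. Any five key vertices are covered by two independent sets, so $\sum_um_u\leq4$. By \eqref{eq:fiber}, total weight $2N$ forces $\sum_um_u=4$ and weight $m_u/2$ on every letter of $F_u$. The weights are integers, so exactly two fibers have $m_u=2$ and the rest have $m_u=0$. These two fibers must be adjacent.

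(b) All the sets lie in one $\X_{a,c}$. We first show that they lie on one line, which is trivial for $a=\#$.

If $k\geq3$, choose a letter from each of three sets. Any two of them differ in one domino, so all three are on a line. Every letter of every $B_i$ is distinguishable from at least two of them, and so is on that line.

Otherwise $k=2$ and both sets have at least three letters. Two tuples at Hamming distance at least two have at most two common neighbors at distance one. So all letters of $B_1\cup B_2$ are at mutual distance one, and they lie on a line.

Now add maximum packings of the $B_i$. By (a), the sum is the indicator function of adjacent fibers $F,F'$. Each fiber is connected by confusable pairs, so it lies in a single $B_i$. Each $B_i$ meets $F\cup F'$. Hence $k=2$, one set contains $F$, and the other contains $F'$.
\end{proof}

The next lemma shows that tight moves from locked sets follow the machine.

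\begin{lemma}
\label{lem:follow}
Let $B$ be locked with state $s$, and let $(B_x)$ be a tight move from $B$ into $\X_a$. Then there is a transition $(s,a,c,s')$ such that every nonempty $B_x$ is a locked subset of $\X_{a,c}$ with state $s'$.
\end{lemma}

\begin{proof}
Put $g(x)=\phi(B_x)$ on $B$, and $g=0$ on the rest of its line. Let $m_u$ be the largest $g$-weight of a clique in $F_u$. The fibers that meet $B$ are completely confusable with one another, so \eqref{eq:clique} gives $\sum_um_u\leq2N$. Since $B$ contains a fiber, tightness and \eqref{eq:fiber} give
\[
N^2\leq N\phi(B)=\sum_xg(x)\leq\frac N2\sum_um_u\leq N^2.
\]
Thus $\sum_um_u=2N$, and $g\equiv m_u/2$ on each $F_u$.

Take one edge of the lock from each fiber with $m_u>0$. These letters form a clique of weight $2N$, and all their sets $B_x$ are nonempty. If two or more fibers took part, there would be at least four such sets, contrary to Lemma~\ref{lem:split}(b). So $g=N$ on one fiber $F$, and $g=0$ elsewhere.

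For $x\in F$ we have $|B_x|\geq N/2\geq3$. By Lemma~\ref{lem:split}(b), the two sets at the ends of any edge of $F$ are locked and lie on one line. The lock is connected, so this line is the same for all $x\in F$. If $a=\#$, we are done.

Otherwise, choose a fiber $F_{u(x)}\subseteq B_x$ of that line for each $x\in F$. For confusable $x,x'$ the chosen fibers are distinguishable, and hence adjacent. So $x\mapsto u(x)$ is a homomorphism from $G_s$ to the key of the line. By (L3), the line belongs to a transition that leaves $s$.
\end{proof}

A code could still try to avoid locked sets altogether. The reset input prevents this.

\begin{lemma}
\label{lem:reach}
From any nonempty set make a tight move into $\X_\#$. From each nonempty set obtained make another tight move into $\X_\#$, and so on. Then a locked set appears within three rounds.
\end{lemma}

\begin{proof}
Call a nonempty $B\subseteq\X_\#$ \emph{full} if $\phi(B)=2N$, and \emph{guarded} if $B\perp\{y\}$ for some $y\in\X_\#$. The lemma follows from three claims about a tight move $(B_x)$ from $B$ into $\X_\#$.

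\emph{If $B$ is nonempty, some $B_x$ is guarded or full.} By tightness some $B_x$ is nonempty. If a letter $x'\in B$ confusable with $x$ has $B_{x'}\neq\emptyset$, then $B_x$ is guarded. Otherwise, replacing $B_x$ by $\X_\#$ gives another move. Tightness and Lemma~\ref{lem:bound} then force $\phi(B_x)=2N$.

\emph{If $B$ is guarded, some $B_x$ is full or locked.} For any graph, the polytope given by $0\leq g\leq2$ and by $g(x)+g(x')\leq2$ on edges has integer vertices \cite{NT}. If the graph has no triangle, these vertices are packings. So nonnegative weights on a subset $C$ of a fiber, with every clique of weight at most $m$, have total at most $m\phi(C)/2$.

Let $B\perp\{y\}$ with $y\in F_{u_0}$. Then $B$ lies in $F_{u_0}$ and the fibers adjacent to it, and the latter are completely confusable with one another. Put $g(x)=\phi(B_x)$, and let $m$ be the largest weight of a clique in $B$. The largest clique weights in the fibers adjacent to $F_{u_0}$ sum to at most $m$. With $u$ ranging over the neighbors of $u_0$, we get
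\[
N\phi(B)=\sum_xg(x)\leq\frac m2\Big(\phi(B\cap F_{u_0})+\max_u\phi(B\cap F_u)\Big)\leq\frac m2\,\phi(B),
\]
where the last step uses \eqref{eq:add}. By \eqref{eq:clique}, some clique therefore has weight exactly $2N$. If only one of its sets $B_x$ is nonempty, that set is full. Otherwise Lemma~\ref{lem:split}(b) gives a locked set.

\emph{If $B$ is full, some $B_x$ is locked.} Equality in \eqref{eq:chain} means that each $g_T$ has weight $2N$, and that $\phi(B_x)=2\sum_Tg_T(x)$. By Lemma~\ref{lem:split}(a), each $g_T$ is the indicator function of a pair of adjacent fibers.

Suppose two classes $T,T'$ give different pairs. Let $F$ belong to the first pair but not the second. The key has no triangle, so some fiber $F'$ of the second pair is not adjacent to $F$. Choose $x'\in F'$ and $y\in B_{x'}$, and choose $y_x\in B_x\cap T$ for every $x\in F$. Each $x\in F$ is confusable with $x'$, so $y_x\perp y$. The key coordinate of $y_x$ is therefore equal or adjacent to that of $y$. These key vertices lie in an induced star.

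When two letters of $F$ are confusable, their chosen letters $y_x$ are distinguishable and in the same class. As in the proof of Lemma~\ref{lem:bound}, their key coordinates are adjacent. We obtain a homomorphism from the lock of $F$ to a star. This is impossible, because the lock is not bipartite.

So all classes give the same pair of fibers, and $\phi(B_x)=N$ on both. Lemma~\ref{lem:split}(b), applied to the two ends of an edge in one of them, gives a locked set.
\end{proof}

\subsection{Rate-Distortion Analysis}
\label{sec:analysis}

Let $\nu$ be a distribution on one-sided infinite sequences of letters. Write $\nu(x)$ and $\nu(xy)$ for the probabilities of the prefixes $x$ and $xy$, and $h(\nu)$ for the entropy of the first letter. If $\nu(x)>0$, let $\nu^x$ be the distribution of the rest of the sequence given the first letter $x$. Call $\nu$ \emph{decodable} if
\[
\nu(xy)\,\nu(x'y')>0\text{ with }x,x'\text{ confusable}\quad\Longrightarrow\quad y\perp y'.
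\]
A \emph{posterior chain} starts from a random $\nu_0$. At time $t$ it draws $\rv x_t=x$ with probability $\nu_t(x)$ and sets $\nu_{t+1}=\nu_t^{\rv x_t}$. Proposition~\ref{prop:chain} in the appendix extracts from optimal codes a stationary posterior chain. In it the $\rv x_t$ are i.i.d.\ with distribution $p$, each $\nu_t$ is almost surely decodable, and
\begin{equation}
\label{eq:conv}
R_*\geq H(\rv x)-E[h(\nu_t)].
\end{equation}

\begin{thrm}
\label{thm:conv}
For every machine and target $q$, the source \eqref{eq:source} has $R_*\geq H(\rv x)-\log K$. If equality holds, the machine realizes $q$.
\end{thrm}

\begin{proof}
In the chain just described, let $A_t=\{x:\nu_t(x)>0\}$ and $A_{t,x}=\{y:\nu_t(xy)>0\}$. By decodability, for all inputs $a,a'$ the family
\begin{equation}
\label{eq:moves}
(A_{t,x}\cap\X_{a'})_{x\in A_t\cap\X_a}
\end{equation}
is a move. Summing Lemma~\ref{lem:bound} over $a,a'$ and using \eqref{eq:add} gives $\sum_{x\in A_t}\phi(A_{t,x})\leq K\phi(A_t)$. By Jensen's inequality,
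\begin{equation}
\label{eq:jensen}
h(\nu_t)+E[\log\phi(A_{t+1})\mid\nu_t]
=\sum_{x\in A_t}\nu_t(x)\log\frac{\phi(A_{t,x})}{\nu_t(x)}
\leq\log K+\log\phi(A_t).
\end{equation}
The terms in $\phi$ cancel in expectation by stationarity. Hence $E[h(\nu_t)]\leq\log K$, and \eqref{eq:conv} gives the bound.

Now suppose $R_*=H(\rv x)-\log K$. Then \eqref{eq:jensen} is almost surely an equality. So all the moves \eqref{eq:moves} are tight, and
\begin{equation}
\label{eq:law}
\nu_t(x)=\frac{\phi(A_{t,x})}{K\phi(A_t)},\qquad
\sum_{x\in\X_a}\nu_t(x)=\frac{\phi(A_t\cap\X_a)}{\phi(A_t)}.
\end{equation}
The second identity follows from the first by tightness. These facts hold at all times. Almost surely they therefore hold along every finite continuation to which $\nu_t$ gives positive probability.

Let $\rv a_t$ and $\rv c_t$ be the input and output of $\rv x_t$. Let $\mathcal G_t$ be the $\sigma$-field generated by $(\nu_0,\rv x_0^{t-1},\rv a_t)$, and put $C_t=A_t\cap\X_{\rv a_t}$. The set $C_t$ is $\mathcal G_t$-measurable and contains $\rv x_t$. Also, $C_{t+1}$ is one of the sets of a tight move from $C_t$.

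By Lemma~\ref{lem:follow}, once $C_t$ is locked, all later sets are locked. Stationarity then gives
\[
\Pr[C_t\text{ is not locked and }C_{t+3}\text{ is locked}]=0.
\]
By Lemma~\ref{lem:reach}, however, $\Pr[C_{t+3}\text{ is locked}\mid\mathcal G_t]>0$ almost surely. So $C_t$ is almost surely locked. Let $\rv s_t$ be its state. Both $\rv s_t$ and $\rv c_t$ are determined by $C_t$.

Condition on the event $\rv a_0=\#$, which gives $\rv s_0=\idle$. Property (M1) follows from Lemma~\ref{lem:follow}. Property (M3) holds because the source is i.i.d. For (M2), we use \eqref{eq:law} at times $t$ and $t+1$, and then tightness, to get
\[
\Pr[\rv a_t=a,\ \rv a_{t+1}=a'\mid\nu_0,\rv x_0^{t-1}]
=\sum_{x\in A_t\cap\X_a}\frac{\phi(A_{t,x}\cap\X_{a'})}{K\phi(A_t)}
=\frac{N\phi(A_t\cap\X_a)}{K\phi(A_t)}.
\]
This does not depend on $a'$, so $\rv a_{t+1}$ is uniform given $\mathcal G_t$. The conditioning event and $(\rv a_1^t,\rv c_1^t,\rv s_1^t)$ are $\mathcal G_t$-measurable, which proves (M2).
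\end{proof}

Applying Theorems~\ref{thm:ach} and~\ref{thm:conv} to the machine of Proposition~\ref{prop:machine} gives our main result.

\begin{thrm}
\label{thm:main}
For all $r,J\geq1$ one can construct finite alphabets $\X,\W$, a rational channel $p(w|x)$, an integer $K$, and an affine map $\beta\mapsto p_\beta$ with rational coefficients, with the following property. Whenever all $|\beta_j|<1/2$, $p_\beta$ is a strictly positive distribution on $\X$, and the near-lossless rate of the memoryless source $p_\beta$ at lag $\Delta=-1$ satisfies
\[
R_*\geq H(p_\beta)-\log K.
\]
Equality holds if and only if $Q_\beta(k)\geq0$ for all $k\in\N^r$.
\end{thrm}

\begin{corol}
There are finite alphabets on which, at lag $\Delta=-1$, neither $R_*$ nor the Hamming rate-distortion function has a finite-letter formula. The latter has none even when restricted to strictly positive joint distributions and $0<D<1$.
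\end{corol}

\begin{proof}
Take $r=1$ and $J=2$, and for $0<\theta<1$ let
\[
Q(k)=\frac{(k\theta-1)((k+1)\theta-1)}{4}
=\frac{1-\theta}{4}-\frac{\theta(1-\theta)}{2}\binom k1+\frac{\theta^2}{2}\binom k2 .
\]
This is negative exactly when $k<1/\theta<k+1$. By Theorem~\ref{thm:main}, the set of $\theta$ with $R_*=H(\rv x)-\log K$ is
\[
\{1/2,\ 1/3,\ 1/4,\ \ldots\}.
\]
The source probabilities are polynomials in $\theta$, so a finite-letter formula for $R_*$ would yield an expression describing this set. That contradicts Wilkie's theorem.

For the rate-distortion function, replace each side information sample by a uniform symbol with probability $\eta$, independently. Let $R^\eta(D)$ be the rate-distortion function of the resulting strictly positive joint distribution. A decoder can add this noise itself and then fix its best realization, so $R^\eta(D)\geq R(D)$. A code of length $n$ and distortion at most $D/2$ has distortion at most $D/2+n\eta$ under the noise. Hence $\inf_\eta R^\eta(D)\leq R(D/2)$, and
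\[
R_*=\sup_{0<D<1}\ \inf_{0<\eta<1}R^\eta(D).
\]
A formula on the restricted domain would therefore give one for $R_*$ on our family of sources, which is impossible.
\end{proof}

\begin{corol}
There are a fixed rational channel between finite alphabets and a fixed integer $K$ such that no algorithm decides, given a rational source distribution, whether $R_*=H(\rv x)-\log K$ at lag $\Delta=-1$.
\end{corol}

\begin{proof}
By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, there is an integer polynomial $U(m,k_1,\ldots,k_r)$ for which it is undecidable, given $m\in\N$, whether $U(m,\cdot)$ has a zero in $\N^r$. Fix the channel of Theorem~\ref{thm:main} for this $r$, with $J$ twice the degree of $U$. Given $m$, compute a positive rational multiple $Q_\beta$ of $U(m,\cdot)^2-1$ with all $|\beta_j|<1/2$. The rational source $p_\beta$ meets the bound exactly when $U(m,\cdot)$ has no zero in $\N^r$.
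\end{proof}

\section{Concluding Remarks}
\label{sec:conclusion}

The memoryless fixed lag problem has single-letter solutions for $\Delta\geq0$ and $\Delta=-\infty$. We have shown that for $\Delta=-1$ it has, in general, no finite-letter solution. The limit over block lengths in \cite{WE} therefore cannot be replaced by any optimization of bounded dimension over the usual information measures. That limit still approximates the rate to any accuracy, so our undecidability result concerns exact values only. The bound on auxiliary alphabets is also a real restriction, since expressions with unbounded auxiliary variables can encode arithmetic \cite{Li2}.

Our alphabets are very large, and particular small cases, such as binary sources, may still have explicit solutions. We also have no proof for a fixed look-ahead of two or more samples. A code can then keep several locks open and choose the order in which to close them, so Lemma~\ref{lem:follow} no longer describes its options. It would be interesting to settle that case, and the dual problem of a channel whose encoder sees the state a fixed number of samples ahead.

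\appendix
\section{From Codes to Posterior Chains}

\begin{prop}
\label{prop:chain}
For every memoryless pair on finite alphabets there is a stationary posterior chain in which the $\rv x_t$ are i.i.d.\ with distribution $p$, each $\nu_t$ is almost surely decodable, and \eqref{eq:conv} holds.
\end{prop}

\begin{proof}
Take codes whose distortions tend to zero and whose rates tend to $R_*$. By concatenation we may assume that their lengths $n$ tend to infinity. Extend the source to an infinite i.i.d.\ sequence. For a given code, let $\pi_t$ be the conditional distribution of $\rv x_t^\infty$ given $(\rv m,\rv x_1^{t-1})$. Then $\pi_{t+1}=\pi_t^{\rv x_t}$.

Let $\mu_n$ be the average over $1\leq t\leq n$ of the distribution of $\pi_t$. The distributions on infinite sequences form a compact metric space under weak convergence. So a subsequence of the $\mu_n$ converges weakly to some $\mu$. We check four properties of $\mu$.

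First, each $\pi_t$ has mean equal to the i.i.d.\ distribution $p^\infty$. Hence $\int\nu\,d\mu(\nu)=p^\infty$.

Second, for a continuous function $f$ put $Pf(\nu)=\sum_x\nu(x)f(\nu^x)$, where terms with $\nu(x)=0$ are zero. The function $Pf$ is continuous, because $f$ is bounded and $\nu^x$ is continuous in $\nu$ wherever $\nu(x)>0$. Since $E[Pf(\pi_t)]=E[f(\pi_{t+1})]$, we have
\[
\Big|\int(Pf-f)\,d\mu_n\Big|\leq\frac{2\max|f|}{n}.
\]
So $\mu$ is invariant for the posterior chain.

Third,
\[
\log|\mathcal M|\geq I(\rv m;\rv x_1^n)=nH(\rv x)-\sum_{t=1}^nE[h(\pi_t)].
\]
The function $h$ is continuous, so $R_*\geq H(\rv x)-\int h\,d\mu$.

Fourth, let $x,x'$ be confusable, and let $y,y'$ be equal or confusable. Choose $w$ consistent with both $x$ and $x'$, and $w'$ consistent with both $y$ and $y'$. Let $\delta$ be the smallest positive entry of the channel. Given $(\rv m,\rv x_1^{t-1},\rv w_1^{t-1})$, the future source still has distribution $\pi_t$. If $t<n$ and $(\rv w_t,\rv w_{t+1})=(w,w')$, the reconstruction $\hat{\rv x}_t$ is then fixed, and it differs from $x$ or from $x'$. Thus
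\[
\Pr[\hat{\rv x}_t\neq\rv x_t]\geq\delta^2E[\min\{\pi_t(xy),\pi_t(x'y')\}].
\]
Averaging over $t$ and passing to the limit gives $\int\min\{\nu(xy),\nu(x'y')\}\,d\mu=0$. So $\mu$-almost every $\nu$ is decodable.

Start a posterior chain with $\nu_0$ drawn from $\mu$. It is stationary by the second property. Given $\nu_0$, its letters have distribution $\nu_0$, so by the first property they are i.i.d.\ with distribution $p$. The last two properties give the remaining claims.
\end{proof}

\end{document}
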